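# The Price of Unknown Batch Demand in Cognitive Cloud Data Centers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a cognitive cloud data center, online tasks occupy up to $N$ blocks of virtual machines (VMs), and batch tasks use what is left. Ni, Zhang and Li bounded the optimal admission thresholds for batch tasks without using the batch arrival rate. This paper asks how much of the optimal discounted profit can be secured without that rate, starting with no batch tasks. First, every fixed table of thresholds can be forced to lose an arbitrarily large factor, even with one VM and a linear holding cost. Next, if the rate may change over time, every adaptive randomized policy can be forced to lose a factor above $\ln N$ with a linear holding cost. The factor approaches $N+1$ when the slope may depend on the number of online tasks. Finally, both orders are attained by drawing one table at random in advance. The ratio is at most $4(N+1)$ when the combined holding and interruption cost is convex in the number of batch tasks. It is at most $7\ln N+48$ when interruptions are free and the holding cost is a separable polynomial with nonnegative coefficients.

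## I. Introduction

Cloud providers fill idle capacity with batch work and withdraw it when latency-sensitive online tasks arrive. The capacity available to an admitted batch task is therefore random, and the provider must weigh the reward for the task against the cost of holding it.

Ni, Zhang and Li [1] formulated this problem as a Markov decision process for a *cognitive* data center (DC). They studied control limit policies, which have one threshold for each number of online tasks, and gave lower and upper bounds on the optimal thresholds. These bounds contain no arrival rate. To follow changing rates, they proposed estimating the thresholds with a neural network. A natural improvement would turn such rate-free bounds, or such adaptive estimates, into a policy with a profit guarantee.

Results for constant capacity suggest that this should be possible. In a deterministic-service version of Naor's queue [2], Fiat, Mansour and Nadav [3] showed that one threshold attains the golden ratio, about 1.618, against arbitrary arrivals of identical packets. Feldman and Naor [4] ruled out a constant ratio when the adversary may also choose unrestricted packet values. Learning algorithms [5], [6] treat constant unknown rates with a fixed set of servers. The threshold theorem for preemptive loss systems in [7] assumes known rates. We know of no earlier competitive analysis with holding costs and preempted capacity.

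The problem studied here has the following features:

1. All batch tasks are identical.
2. The provider observes the state and knows every parameter except the batch arrival process.
3. The batch arrival times are independent of the online tasks and the service times.

Write $H_N=1+1/2+\dots+1/N$. The main contributions are:

1. Fixed thresholds have no constant guarantee, already with one VM, a linear holding cost and two possible constant rates (Theorem 1).
2. With time-varying rates, the worst-case ratio of the best online policy is at least $1+H_N$ for linear costs. It is at least $N+1$ for costs satisfying the hypotheses of [1] (Theorem 1).
3. The order $N$ is attained whenever the total cost rate is convex (Theorem 2). The order $\log N$ is attained for separable polynomial costs with nonnegative coefficients and no interruption cost (Theorem 3). Neither bound depends on the block size, the rates, the reward or the discount rate.

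The lower bounds embed the online search and booking problems of [8], [9] in the DC, and the weighting argument in Lemma 3 comes from that literature. Drawing a class at random follows [10]. Charging each task its own holding cost goes back to [2], and the convexity argument in Lemma 1 is standard [11].

## II. Model Description and Analysis

We first describe the model and then express its profit as a sum over admitted tasks.

### A. The Description of the DC with Unknown Demand

1. There are $C=bN$ VMs. Online tasks arrive at Poisson rate $\lambda_1>0$, hold $b$ VMs for an exponential time of rate $b\mu_1>0$, and are lost if $N$ are present. With $n_1$ online tasks present, the *level* is $J=N-n_1$. It rises from $j$ at rate $\theta_j=(N-j)b\mu_1$ and falls from $j\ge1$ at rate $\lambda_1$. Its generator is $Q$.

2. A batch task needs one VM for an exponential time of rate $\mu>0$. It waits in an unlimited buffer when no VM is available. With $n$ batch tasks at level $j$, completions occur at rate $a_n(j)=\mu\min(n,bj)$.

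3. Each batch arrival is irrevocably admitted or rejected. We follow the action sets and optimality equation of [1], which permit rejection even when a VM is idle.

4. An admission earns $R>0$ and an interruption costs $r\ge0$. The holding cost rate $f(n_1,n_2)$ is nondecreasing in the number $n_2$ of batch tasks. The expected cost rate caused by batch tasks is therefore
$$g_n(j)=f(N-j,n)-f(N-j,0)+\lambda_1r\,1_{\{j\ge1\}}\big[\min(n,bj)-\min(n,bj-b)\big].$$
Its increments are $c_m(j)=g_m(j)-g_{m-1}(j)\ge0$.

5. The discount rate is $\alpha>0$. An *input* is a possibly random sequence of batch arrival times $t_1<t_2<\cdots$ with $E\sum_k e^{-\alpha t_k}<\infty$. It is independent of $J$ and of the service times. Initially there are no batch tasks, and $J_0$ is arbitrary.

The *profit* of a policy is
$$P=E\Big[R\sum_{k\text{ admitted}}e^{-\alpha t_k}-\int_0^\infty e^{-\alpha t}g_{n_t}(J_t)\,dt\Big].$$
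For a Poisson input of constant rate $\lambda_2$, this is the objective of [1] up to a term that no policy affects.

Let OPT be the supremum of $P$ over policies that know the input in advance, but not the future online tasks or service times. An *online policy* knows only the past and may randomize. It has *ratio* $\rho$ if $\rho P\ge\mathrm{OPT}$ for every input and initial level.

The *position* of an arrival is $m=n_{t-}+1$. A *table* $L=(L_0,\dots,L_N)$, with entries in $\{0,1,\dots,\infty\}$, is the control limit policy that admits exactly when $m\le L_J$. A *random table* is drawn once, at time zero.

We distinguish three classes of cost.

- The cost is *convex* if $c_m(j)$ is nondecreasing in $m$. This includes the numerical example of [1].
- It is *separable* if $r=0$ and $f=f_1(n_1)+f_2(n_2)$. Then $c_m$ does not depend on $j$.
- It is *regular* if it is separable and the sequence $c_m$ is nondecreasing and convex. Every polynomial $f_2$ with nonnegative coefficients qualifies.

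**Table I. Main notation**

| Symbol | Meaning |
|---|---|
| $U_m(j)$ | Expected discounted charge to a task at position $m$ and level $j$ |
| $u_m(j)$ | Its net value, $R-U_m(j)$ |
| $W_m(j)$ | Its expected discounted sojourn time |
| $z_m(j)$ | Its expected discount factor at completion, $1-\alpha W_m(j)$ |
| $\bar L_j$ | Number of positions with $u_m(j)>0$ |
| $P(L)$, $x(L)$ | Profit and expected discounted number of admissions of table $L$ |

### B. The Net Value of a Task

Generate completions with $C$ independent Poisson clocks of rate $\mu$. A *run* is a process $n_t$ that starts at zero and admits arrivals without anticipating $J$ or the clocks. It loses a task when a clock in a predictable set of $\min(n_{t-},bJ_{t-})$ clocks rings. Every policy gives a run, and the law of a table's run does not depend on the choice of these sets.

Order the tasks by admission time, serve the first $bJ$, and charge the task currently in position $m$ at rate $c_m(J)$. The charges sum to $g_n(J)$. A task advances at rate $a_{m-1}$ and completes at rate $a_m-a_{m-1}$, regardless of later admissions. Hence
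$$(\alpha-Q+a_m)U_m=c_m+a_{m-1}U_{m-1},\tag{1}$$
and every run satisfies
$$P=E\sum_{\text{admissions}}e^{-\alpha t}u_m(J_t).\tag{2}$$
Integrating $\alpha e^{-\alpha t}$ over each task's stay also gives
$$E\sum_{\text{admissions}}e^{-\alpha t}=E\int_0^\infty e^{-\alpha t}\big(\alpha n_t+a_{n_t}(J_t)\big)dt.\tag{3}$$

**Lemma 1:** Fix the path of $J$ and admit no tasks. If $\varphi$ is convex and nondecreasing, then so is $n\mapsto E[\varphi(n_t)\mid n_0=n]$. Consequently, $W_m(j)$ is nondecreasing in $m$, and so is $U_m(j)$ for a convex cost.

*Proof:* While $J$ is constant, the transition operator is a Poisson mixture of powers of
$$\varphi(n)\mapsto\varphi(n)-q_nd_n,\qquad q_n=\frac{a_n}{C\mu},\quad d_n=\varphi(n)-\varphi(n-1).$$
The new first differences are $(1-q_n)d_n+q_{n-1}d_{n-1}\ge0$. With $e_n=d_n-d_{n-1}$, the new second differences are
$$(1-q_n)e_n+q_{n-2}e_{n-1}+(2q_{n-1}-q_n-q_{n-2})d_{n-1}\ge0.$$
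Finally, $\sum_{m\le n}U_m(j)$ is the cost of draining $n$ tasks, so it is convex in $n$. The case $c_m\equiv1$ gives the claim for $W_m$. ∎

**Lemma 2:** For a separable cost, $u_1(j)$ is nondecreasing and concave in $j$. If $\tau_i$ is the hitting time of level $i$, then
$$u_1(j)=u_1(0)+B(1-\xi_j),\qquad \xi_j=E_je^{-(\alpha+\mu)\tau_0},\tag{4}$$
where $0\le B\le c_1/\alpha$, and $B>0$ if $c_1>0$.

*Proof:* The first task is served until it completes or $J$ reaches zero. Thus $W_1(j)=(1-\xi_j)/(\alpha+\mu)+\xi_jW_1(0)$. This gives (4) with $B=c_1[W_1(0)-1/(\alpha+\mu)]$.

Write $\xi_j=\zeta_1\cdots\zeta_j$, where $\zeta_k=E_ke^{-(\alpha+\mu)\tau_{k-1}}$. First-step analysis gives
$$\zeta_k=\frac{\lambda_1}{\alpha+\mu+\lambda_1+\theta_k(1-\zeta_{k+1})}.$$
Since $\theta_k$ decreases to $\theta_N=0$, backward induction gives $\zeta_k\le\zeta_{k+1}$. Hence $\xi_{j-1}-\xi_j=\xi_{j-1}(1-\zeta_j)$ is nonnegative and nonincreasing. ∎

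## III. Lower Bounds for Rate-Free Policies

By (2), identical tasks have different values at different levels. We construct DCs in which only one task is worth holding and each level is much rarer than the one below. The best level to wait for then depends on the unknown demand.

### A. Reduction to a Search Problem

Fix $N,\alpha,\mu$ and $J_0$. Consider a family of DCs with
$$b=1,\qquad r=0,\qquad\lambda_1=\sigma,\qquad\mu_1=\epsilon\sigma.$$
Then $Q=\sigma Q_\epsilon$, and the stationary law of $J$ satisfies $\pi_{j+1}/\pi_j=(N-j)\epsilon$. Throughout this section, first $\sigma\to\infty$ and then $\epsilon\to0$. The symbol $o(1)$ refers to this iterated limit and is uniform over policies.

The family *realizes* $0<y_0<\dots<y_N$ if, for some $\omega=\omega(\epsilon,\sigma)>0$, eventually
$$u_1(j)=\omega\,(y_j+o(1)),\qquad u_m(j)\le0\quad(m\ge2).$$

**Lemma 3:** Suppose the family realizes $y$. There are Poisson inputs $k=0,\dots,N$ with piecewise constant rates such that the following holds. For every online policy there are $p_l\ge0$ with $\sum_l p_l\le1$ and, on input $k$,
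$$\frac P\omega\le\sum_{l\le k}p_ly_l+o(1),\qquad \frac{\mathrm{OPT}}\omega\ge y_k-o(1).\tag{5}$$
For random tables, constant rates suffice, and for a fixed table each $p_l$ is 0 or 1. In all cases the ratio is at least $\rho(y)-o(1)$, where
$$\rho(y)=1+\sum_{k=1}^N\Big(1-\frac{y_{k-1}}{y_k}\Big).$$

*Proof:* Let $T$ be the first admission time. Every later admission of positive value follows a distinct completion. The expected discounted number of completions is at most $\mu E\int_0^\infty e^{-\alpha t}J_t\,dt=o(1)$. Thus
$$P/\omega\le E\big[e^{-\alpha T}y_{J_T};\,T<\infty\big]+o(1).\tag{6}$$

Consider arrivals of rate $\Lambda$ during an interval of length $t$. By the ergodic theorem, as $\sigma\to\infty$, the number that see $J\in I$ converges in law to a Poisson variable of mean $\Lambda t\,\pi(I)$. Put $\Lambda_k=\epsilon^{-1/2}/\pi_k$.

**Case 1: online policies.** Divide time into phases $0,1,\dots$ of length $\epsilon^{1/4}$. Input $k$ has rate $\Lambda_l$ in each phase $l\le k$ and rate zero afterwards. In phase $l$, the limiting mean is $\epsilon^{-1/4}$ for arrivals that see level $l$, and $O(\epsilon^{3/4})$ for those that see a higher level. With probability $1-o(1)$, the former occur and the latter do not.

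Let $p_l$ be the probability that $T$ lies in phase $l$. It is the same for all inputs $k\ge l$, so (6) gives the first inequality in (5). The table $L_j=1_{\{j\ge k\}}$ admits by time $(k+1)\epsilon^{1/4}$ with probability $1-o(1)$. All its admissions have value at least $\omega(y_k-o(1))$, which gives the second inequality.

**Case 2: tables.** Input $k$ has constant rate $\Lambda_k$. The same comparison table bounds OPT. For a given table, let $l$ be the lowest level with $L_l\ge1$, or $\infty$ if there is none.

If $l\le k$, consider $[0,\pi_k/\pi_l]$. The limiting means are $\epsilon^{-1/2}$ at level $l$ and $O(\epsilon^{1/2})$ above it. So $J_T=l$ with probability $1-o(1)$.

If $l>k$, the limiting mean above level $k$ on $[0,\epsilon^{-1/4}]$ is $O(\epsilon^{1/4})$. So $Ee^{-\alpha T}=o(1)$.

Taking $(p_l)$ to be the law of $l$ under the random table proves (5).

Finally, a ratio $\rho\ge1$ requires $\sum_{l\le k}p_ly_l\ge y_k/\rho-o(1)$ for every $k$. Multiply by $1/y_k-1/y_{k+1}$, with $1/y_{N+1}=0$, and sum. The result is $1\ge\sum_lp_l\ge\rho(y)/\rho-o(1)$. ∎

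### B. Lower Bound Result

**Theorem 1:** Let $N\ge1$ and $\delta>0$. The following hold with $b=1$, $r=0$ and any initial level.

1. There are a DC with one VM and $f=n_2$, and two constant arrival rates, such that every fixed table earns less than $\delta\cdot\mathrm{OPT}$ at one of the rates.
2. For all $\alpha,\mu$ and every separable convex cost with $c_1>0$, there are $\lambda_1,\mu_1,R$ for which no online policy has ratio below $1+H_N-\delta$.
3. There is a DC with $f=h(n_1)n_2$, where $h$ is positive and increasing, for which no online policy has ratio below $N+1-\delta$.

Parts 2 and 3 need only Poisson inputs with piecewise constant rates. Against random tables they need only constant rates.

*Proof:*

**Step 1: a second task is unprofitable.** Suppose the cost is convex and, as $\sigma\to\infty$, we have $u_1\to0$ while $\min_jc_1(j)$ stays bounded away from zero. Subtracting the first two equations in (1) gives
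$$(\alpha-Q+a_2)(U_2-U_1)\ge\mu1_{\{j=1\}}U_1.$$
Therefore
$$U_2(j)-U_1(j)\ge\mu U_1(1)\,E_j\int_0^\infty e^{-(\alpha+2\mu)t}1_{\{J_t=1\}}dt.$$
The expectation tends to $\pi_1/(\alpha+2\mu)>0$, and $U_1(1)\ge\min_jc_1(j)/(\alpha+\mu)$. So $u_2<0$ for large $\sigma$. By Lemma 1, $u_m<0$ for all $m\ge2$.

**Step 2: separable costs.** Fix $\eta>0$. In (4), take $\omega=B(1-\xi_1)$ and $R=U_1(0)+\eta\omega$. Then
$$u_1(j)/\omega=\eta+\frac{1-\xi_j}{1-\xi_1}.$$
As $\sigma\to\infty$, the quantity $\sigma(1-\xi_j)/(\alpha+\mu)$ tends to the mean time from $j$ to 0 under $Q_\epsilon$. This mean tends to $j$ as $\epsilon\to0$. Thus Step 1 applies, and the family realizes $y_j=\eta+j$. Since $\rho(y)=1+\sum_{k=1}^N1/(k+\eta)$, part 2 follows for small $\eta$.

**Step 3: fixed tables.** Use Step 2 with $N=1$, $f=n_2$ and $\eta=\delta$. If $p_0=0$, then (5) gives $P/\mathrm{OPT}\le o(1)$ at rate $\Lambda_0$. If $p_0=1$, it gives $P/\mathrm{OPT}\le\delta/(1+\delta)+o(1)$ at rate $\Lambda_1$. This proves part 1.

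**Step 4: level-dependent slopes.** Fix $A>2$, and set $y_j=A^j$, $\alpha=A^N$ and $\mu=R=1$. Define
$$h(N-j)=(\alpha+a_1(j))(1-y_j/\sigma)+(Q_\epsilon y)_j.$$
The right side tends to $\alpha$ for $j=0$, and to $\alpha+1-A^{j-1}(A-1)$ for $j\ge1$. These limits are positive and strictly decreasing in $j$, so $h$ is eventually positive and increasing.

By (1), $u_1(j)=y_j/\sigma$ exactly. Step 1 shows that the family realizes $y$. Since $\rho(y)=N+1-N/A$, part 3 follows for large $A$. ∎

**Remark 1:** These costs satisfy the hypotheses of both theorems of [1]. Part 1 therefore rules out refining their bounds into a deterministic, rate-free choice of thresholds with a constant guarantee. Parts 2 and 3 cover every scheme that estimates the rate from past arrivals, including one that feeds the estimate to a neural network.

## IV. Upper Bound Analysis

We now show that both orders in Theorem 1 are correct. The method is to bound OPT by a weighted sum of profits of tables, with tables and weights that do not depend on the input. Drawing a table in proportion to its weight then gives a ratio equal to the total weight.

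**Lemma 4:** Let $L$ be a table and $q$ a positive integer.

1. A run that admits only at positions $m\le L_J$ can be coupled to stay below the run of $L$.
2. In any run, mark some admissions without anticipation, all at positions $m\le qL_J$. They can be distributed among $q$ runs that admit only at positions at most $L_J$, with no position increased. Their expected discounted number is at most $q\,x(L)$.

*Proof:* For part 1, give both runs the same clocks whenever their sizes agree. At such times, an admission by the given run is also an admission by $L$.

For part 2, we maintain $\sum_in^i\le n$, where $n$ is the original run. When equality holds, choose the clock sets of the new runs to cover that of $n$. This is possible because $\sum_i\min(n^i,bJ)\ge\min(n,bJ)$, so completions preserve the inequality.

Just before a marked admission, $\sum_in^i<qL_J$. Give the task to a run with $n^i<L_J$. By part 1 and (3), each new run has at most $x(L)$ expected discounted admissions. ∎

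Let $L^{(j)}$ be the table with entry $\lceil\bar L_j/2\rceil$ at level $j$ and zero elsewhere.

**Lemma 5:** For a convex cost, every run satisfies
$$E\sum_{\text{admissions at level }j}e^{-\alpha t}u_m(j)^+\le4P(L^{(j)}).$$

*Proof:* Put $\phi_n(i)=R(\alpha n+a_n(i))-g_n(i)$, which is concave in $n$. By (3), the profit of a run is $E\int_0^\infty e^{-\alpha t}\phi_{n_t}(J_t)dt$. Let $E_{i,n}$ refer to the process with no admissions, and write $\tau=\tau_j$. Define
$$\Phi(n)=\phi_n(j)+\sum_{i\ne j}Q_{ji}\,E_{i,n}\int_0^\tau e^{-\alpha t}\phi_{n_t}(J_t)\,dt.$$
Excursions from $j$ start at the rates $Q_{ji}$. Hence a run that admits only at level $j$ has profit
$$E\int_0^\infty e^{-\alpha t}1_{\{J_t=j\}}\Phi(n_t)\,dt.\tag{7}$$

**Step 1: $\Phi$ is concave.** Each excursion expectation equals
$$Rn-R\,E_{i,n}[e^{-\alpha\tau}n_\tau]-E_{i,n}\int_0^\tau e^{-\alpha t}g_{n_t}(J_t)\,dt.$$
This is concave by Lemma 1, after conditioning on $J$.

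**Step 2: $\Phi\ge0$ on $[0,\bar L_j]$.** Put
$$V_n(i)=\sum_{m\le n}u_m(i)=E_{i,n}\int_0^\infty e^{-\alpha t}\phi_{n_t}(J_t)\,dt.$$
The backward equation at level $j$ and the strong Markov property give
$$\Phi(n)=\alpha V_n(j)+a_n(j)u_n(j)+\sum_{i\ne j}Q_{ji}\Big(V_n(j)-E_{i,n}[e^{-\alpha\tau}V_{n_\tau}(j)]\Big).$$
On $[0,\bar L_j]$, the function $V_n(j)$ is nonnegative and nondecreasing. Since $n_\tau\le n$, every term is nonnegative.

**Step 3: comparison.** If $1\le n'\le n\le\lceil\bar L_j/2\rceil$, then $2n-n'\le\bar L_j$. Hence
$$2\Phi(n)\ge\Phi(n')+\Phi(2n-n')\ge\Phi(n').$$
The conclusion also holds for $n'=0$, since $\Phi(0)=0$.

Use Lemma 4 to split the positive-value admissions at level $j$ into two runs within the table $L^{(j)}$. No value decreases, because $u_m$ is nonincreasing. Each of the two runs can be coupled below $L^{(j)}$. By (7), each earns at most $2P(L^{(j)})$. ∎

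**Theorem 2:** For a convex cost, drawing $L^{(j)}$ with $j$ uniform on $\{0,\dots,N\}$ has ratio $4(N+1)$.

*Proof:* Sum Lemma 5 over $j$ and use (2). ∎

For regular costs we group admissions by value instead of by level. Values can be arbitrarily small, so we must show that only polynomially small ones matter.

**Lemma 6:** For a regular cost, there is an integer $n^*\ge1$ such that the following hold.

1. If $n\le n^*$ and $u_n(j)\ge0$, then $\sum_{m\le n}u_m(j)\ge n\,u_1(j)/(5N)$.
2. If $j,k\ge1$ and $m\ge5Nkn^*$, then $z_m(j)\le2^{-k}z_1(j)$.
3. The function $\tilde U_m=U_m-c_1W_m$ satisfies $\sum_{m\le n}\tilde U_m(j)\le n\tilde U_n(j)/2$ for all $n$ and $j$.

*Proof:* See the Appendix.

**Theorem 3:** For a regular cost, there is a random table with ratio $7\ln N+48$.

*Proof:* Put $v=u_1(N)$, the largest net value by Lemmas 1 and 2. If $v\le0$, rejecting everything is optimal. Otherwise let $j_0$ be the first level with $u_1(j_0)>0$. Concavity gives
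$$u_1(j)\ge v/N\qquad(j>j_0).\tag{8}$$
With $d=R-c_1/\alpha$, we have
$$u_m=d+c_1z_m/\alpha-\tilde U_m.$$
Here $\tilde U$ is the charge for the increments $c_m-c_1$. It is nondecreasing in $m$, and $\tilde U_1=0$. We divide the positive-value admissions of an arbitrary run into three cases.

**Case 1: admissions at level $j_0$.** By Lemma 5, these contribute at most $4P(L^{(j_0)})$.

**Case 2: admissions with $d>0$ and $c_1z_m/\alpha\le d/6$.** These have $u_m\le7d/6$ and $\tilde U_m<7d/6$. Let $I_j$ count the positions with $\tilde U_m(j)<7d/6$, and put $M'_j=\lceil I_j/3\rceil$.

Lemma 6(3) and monotonicity give $\tilde U_{\lceil n/3\rceil}\le\frac34\tilde U_n$ for every $n$. So every admission of $M'$ has $\tilde U_m\le7d/8$, and hence value at least $d/8$. By Lemma 4, this case contributes at most
$$(7d/6)\cdot3x(M')\le28P(M').$$
If $d\le0$, take $M'=0$.

**Case 3: all remaining admissions.** These have $j>j_0$ and
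$$u_m\le7u_1z_m/z_1.\tag{9}$$
Indeed, if $d\le0$, then $u_m\le u_1z_m/z_1$ because $z_m\le z_1$. If $d>0$, then $u_m\le7c_1z_m/\alpha$ and $u_1\ge c_1z_1/\alpha$.

Let $X(p)$ be the expected discounted number of these admissions with value above $p$. Their contribution is $\int_0^vX(p)\,dp$. Let $L[p]$ be the table that admits exactly when $u_m(J)>p$. Lemma 4 gives
$$X(p)\le x(L[p])\le P(L[p])/p.\tag{10}$$

For small $p$ we need one more table. For $j>j_0$, put $\ell_j=\min(\bar L_j,n^*)$ and $M_j=\lceil\ell_j/(10N)\rceil$. Put $M_j=0$ otherwise. For $j>j_0$, Lemma 6(1) gives
$$\frac{\ell_ju_1(j)}{5N}\le\sum_{m\le\ell_j}u_m(j)\le\frac{\ell_ju_1(j)}{10N}+\ell_ju_{M_j}(j).$$
Together with (8), this yields $P(M)\ge v\,x(M)/(10N^2)$.

Suppose a Case 3 admission has value above $2^{-k}v$. By (9), $z_m/z_1>2^{-k-3}$, so Lemma 6(2) gives $m<5N(k+3)n^*$. Also $m\le\bar L_j$. Hence
$$m\le5N(k+3)\ell_j\le50N^2(k+3)M_j.$$
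Lemma 4 now gives
$$X(p)\le500N^4(k+3)P(M)/v\qquad(p\ge2^{-k}v).\tag{11}$$

Fix an integer $K\ge1$. Use (10) above $2^{-K}v$, and use (11) on each interval $[2^{-k}v,2^{1-k}v]$ with $k>K$. Adding the three cases gives
$$\mathrm{OPT}\le4P(L^{(j_0)})+28P(M')+\int_{2^{-K}v}^vP(L[p])\frac{dp}p+\frac{500N^4(K+5)}{2^K}P(M).$$
For $K=\lceil4\log_2N\rceil+10$, the total weight is at most
$$32+K\ln2+(K+5)/2\le7\ln N+48.\qquad∎$$

**Remark 2:** Theorem 2 needs convexity of $g$, not only of $f$. Take $N=b=1$ and $f=hn_2$ with $0<h<\alpha R$. For large $r$, $u_1$ is negative at both levels. Only position 1 is charged for interruptions, so $u_m\to R-h/\alpha>0$ as $m\to\infty$. A sufficiently large and rapid deterministic burst therefore has $\mathrm{OPT}>0$.

A policy with a finite ratio must admit some arrival of this burst with positive probability. Ending the input at the first such arrival makes its profit negative. Thus no finite ratio exists for this DC.

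## V. Numerical Analysis

We illustrate Theorem 1(1) from the empty state with
$$N=b=1,\quad\lambda_1=1000,\quad\mu_1=10,\quad\mu=1,\quad\alpha=0.01,\quad r=0.$$
Take $f=20.1101\,n_2$ and $R=1011.11$. Equation (1) gives $u_1(0)=0.1$, $u_1(1)=1.1$ and $u_2<0$. By Lemma 4, an optimal policy need never hold two tasks. So at any constant rate $\lambda_2$, some table with entries in $\{0,1\}$ is optimal.

Put $\Lambda_j=\lambda_2L_j$. Solving the discounted balance equations gives, up to a positive factor independent of $L$,
$$P(L)\propto\frac{\Lambda_0\lambda_1u_1(0)+\Lambda_1(\alpha+\mu_1+\Lambda_0)u_1(1)}{(\alpha+\mu+\Lambda_1)(\alpha+\mu_1+\Lambda_0)+\lambda_1(\alpha+\Lambda_0)}.$$

**Table II. Profit as a percentage of OPT, rounded**

| $(L_0,L_1)$ | $\lambda_2=0.001$ | $0.1$ | $1$ | $10$ |
|---|---|---|---|---|
| $(1,1)$ | 100 | 100 | 30 | 13 |
| $(1,0)$ | 90 | 91 | 27 | 11 |
| $(0,1)$ | 10 | 57 | 100 | 100 |

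The optimal thresholds change by only one task across these rates. Nevertheless, each candidate loses more than 85% of the profit at some rate. Narrow bounds on the thresholds thus need not imply a small loss.

## VI. Conclusion and Discussion

Random capacity rules out a constant guarantee for admitting identical tasks under unknown demand. In the worst case, the best online ratio lies between $1+H_N$ and $7\ln N+48$ for regular costs. It lies between $N+1$ and $4(N+1)$ for convex costs. In both classes, adapting to the observed arrivals improves the worst-case ratio by at most a constant factor over drawing one control limit policy in advance.

The hard instances have heavy online load and thin profit margins, and they do not describe a typical DC. The exact constants remain undetermined. For separable convex costs that are not regular, the results place the worst-case order only between $\log N$ and $N$.

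## Appendix: Verification of Lemma 6

Put
$$\kappa=\frac{\lambda_1}{\alpha+\theta_0},\qquad\gamma=\alpha(1+\kappa),\qquad D=\frac{C\mu}\gamma,\qquad n^*=C+\lfloor D\rfloor+1.$$

**Step A-1: removing the time at level zero.** View discounting as killing at rate $\alpha$. Let $Y$ be the time spent at positive levels before killing. On this clock, $J$ becomes a birth-death chain $\hat J$ on $\{1,\dots,N\}$, killed at rate
$$\nu(i)=\alpha(1+\kappa1_{\{i=1\}})\le\gamma.$$
The extra term at level 1 accounts for killing during visits to zero.

The unkilled chain is reversible, so its return probability to 1 is at least its stationary probability $\hat\pi_1$. Since $\hat\pi_{i+1}/\hat\pi_i\le\theta_0/\lambda_1$, we have $\hat\pi_1\ge1-\theta_0/\lambda_1$. Hence $\kappa\hat\pi_1\ge\kappa-1$, and
$$E_1\nu(\hat J_t)\ge\alpha\max(1,\kappa)\ge\nu(1)/2.$$
For $i\ge2$, trivially $E_i\nu(\hat J_t)\ge\nu(i)$.

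From level $j\ge1$, the density of $Y$ is $\psi_j(t)=E_j[\nu(\hat J_t)\exp(-\int_0^t\nu(\hat J_s)ds)]$. The Markov property therefore gives
$$\psi_j(s+t)\ge\tfrac12e^{-\gamma t}\psi_j(s).\tag{12}$$

Let $S$ be exponential of rate $\mu$, and let $\Gamma_k$ be a sum of $k$ exponentials of rate $C\mu$, all independent of each other and of $Y$. A task at position $C+k$ must wait for at least $k$ completions before it is served. Completions occur at rate at most $C\mu$, so
$$z_1(j)=\Pr\nolimits_j(Y>S),\qquad z_{C+k}(j)\le\Pr\nolimits_j(Y>S+\Gamma_k).\tag{13}$$

**Step A-2: proof of part 2.** Dynkin's formula for $J$ gives $\lambda_1E_iY\le N+\theta_0/\alpha$. Also $E_iY\le1/\alpha$. Hence
$$E_iY\le\alpha^{-1}\min(1,N/\kappa)\le2N/\gamma.$$
Apply Markov's inequality to the number of points of a rate-$C\mu$ Poisson process before $Y$. For every $i\ge1$,
$$\Pr\nolimits_i(Y>\Gamma_{4Nn^*})\le\frac{2ND}{4Nn^*}\le\frac12.$$
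By (13) and the Markov property, $z_{C+4Nkn^*}\le2^{-k}z_1$. Part 2 follows because $C\le n^*$ and $z_m$ is nonincreasing.

**Step A-3: growth of the sojourn time.** For $j\ge1$, we have $E\psi_j(S)=\mu\Pr_j(Y\le S)=\mu\alpha W_1(j)$. By (12) and (13),
$$\alpha(W_{C+k}-W_1)\ge E\int_0^{\Gamma_k}\psi_j(S+t)\,dt\ge\frac{\mu\alpha W_1}{2\gamma}\big[1-(1+1/D)^{-k}\big].$$
The bracket is at least $k/(D+k)$. Thus $W_{C+k}\ge(1+k/(4C))W_1$ for $0\le k\le D$. Using $W_{n-1}\ge W_1$ when $n\le C+1$, we obtain
$$nW_1(j)\le4C\,W_{n-1}(j)\qquad(j\ge1,\ 2\le n\le n^*).\tag{14}$$

**Step A-4: proof of parts 1 and 3.** Define
$$F_n=n(U_n-U_1),\qquad G_n=\sum_{m\le n}(U_n-U_m).$$
Both vanish at $n=0$ and $n=1$. Let
$$\mathcal A\varphi_n=(\alpha-Q)\varphi_n+a_n(\varphi_n-\varphi_{n-1}).$$
If $\varphi_0=0$ and $\mathcal A\varphi_n\ge0$ up to some index, then $\varphi_n\ge0$ up to that index. This follows by induction, because $(\alpha-Q+a_n)^{-1}$ is a nonnegative matrix.

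Write $s=bj$ and $\chi=1_{\{n>s>0\}}$. Equation (1) gives
$$\mathcal A\Big(\sum_{m\le n}U_m\Big)=\sum_{m\le n}c_m,$$
$$\mathcal A(nU_n)=nc_n+\mu\chi sU_{n-1},\qquad\mathcal A(nU_1)=nc_1-\mu\chi(n-s)U_1.$$
Therefore
$$\mathcal AG_n=\sum_{m\le n}(c_n-c_m)+\mu\chi sU_{n-1},$$
$$\mathcal AF_n=n(c_n-c_1)+\mu\chi\big[sU_{n-1}+(n-s)U_1\big].$$

Convexity of $c_m$ gives $n(c_n-c_1)\le2\sum_{m\le n}(c_n-c_m)$. If $\chi=1$ and $n\le n^*$, then (14), $U_{n-1}\ge c_1W_{n-1}$ and $C\le Ns$ give
$$nU_1\le4Ns\,U_{n-1}.$$
Thus $\mathcal AF_n\le5N\mathcal AG_n$, and so $F_n\le5NG_n$, for $n\le n^*$. If also $u_n\ge0$, then
$$\sum_{m\le n}u_m=nu_n+G_n\ge nu_n+\frac{n(u_1-u_n)}{5N}\ge\frac{nu_1}{5N}.$$
This proves part 1.

For part 3, apply the same identities to the increments $c_m-c_1$. Since $\tilde U_1=0$, we get $\mathcal AF_n\le2\mathcal AG_n$ for every $n$. Hence $F_n\le2G_n$, which rearranges to the claim. ∎
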